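# Exact Recovery in Coupled Optimal Transport: Finitely Many Landmarks and the Roughness Threshold 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupled optimal transport (OT) model of Gu, Sun, and Xu estimates a deformation from a source distribution, its image, and a few landmarks. Infinitely many deformations typically fit such data. We show that whether the model returns the true one depends on the roughness of the source density, with a sharp threshold at exponent $1/2$. If the density is uniformly rough of order $\gamma<1/2$, every boundary-fixing $C^{1,1}$ diffeomorphism is the unique minimizer of the elastic energy among all $H^1$ transport maps that match finitely many landmarks. Minimizers of the coupled model, and of its finite-element discretization, converge to it at an explicit rate, even if the landmarks carry small fixed errors. If the density is positive and Hölder of order $\gamma>1/2$, a generic smooth deformation is recovered from no sparse set of landmarks, under any tuning of the model. For $C^{1,\sigma}$ deformations we find the critical exponent $\sigma=\gamma/(1-\gamma)$ and the optimal order of the number of landmarks. For fractional Brownian densities, the transition occurs at Hurst index $1/2$.

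## 1. Introduction

OT is often used to infer a motion from two distributions $\mu$ and $\nu$, observed before and after it. Many maps push $\mu$ to $\nu$, so a selection rule is needed. The quadratic cost selects the gradient of a convex function [5], and therefore misses every motion that is not a gradient. Other rules penalize the derivative of the map [9], its nonlocal oscillation [6], or its elastic energy [16]. Correspondences and a smooth deformation can be optimized jointly [7], and annotated point pairs can guide the plan [12]. The coupled OT model of Gu, Sun, and Xu [11] combines a transport plan, an elastic deformation field, and landmarks. Its purpose is to recover the underlying deformation from sparse supervision. Existence of minimizers and convergence properties of an alternating scheme are proved in [11], but the evidence for recovery is numerical.

Earlier recovery theorems use special maps or richer data. Ball and Horner [3] study when elastic registration of two linearly related images returns the linear map. Botvinick-Greenhouse and Yang [4] identify a diffeomorphism in dimension $d$ from its action on more than $2d+1$ generic densities. Shrestha et al. [15] use one pair of distributions and one anchor, under structural assumptions on the map. Anderes and Chatterjee [2] show that the fine-scale oscillations of a deformed planar Gaussian field reveal the deformation, using an estimator built for that purpose. None of these results says what the coupled model selects, and there is good reason to expect a wrong selection. For every positive Hölder density, infinitely many $C^1$ diffeomorphisms share the same marginals and sparse landmarks. The one of least energy formally solves an Euler–Lagrange system, which the true deformation has no reason to satisfy.

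In this paper, we prove that this objection is valid above Hölder exponent $1/2$ and fails below it. Suppose that the density oscillates by $a^\gamma$ over distances $a$. A mass-preserving rearrangement of size $a$ must compensate through its Jacobian, at an elastic cost of order $a^{2\gamma}$. The energy it can release from a smooth deformation is only of order $a$. For $\gamma<1/2$ the true deformation is therefore pinned, and landmarks are needed only to exclude large rearrangements. This balance resembles the scaling arguments used for disordered media [13]. Our main tool makes it rigorous for all $H^1$ competitors, which may fold or be discontinuous, and for inexact marginals.

To summarize the results, let the gradient of the deformation have $C^{0,\sigma}$ seminorm at most $\Lambda$, where $0<\sigma\le1$, and put
$$\sigma_c=\frac{\gamma}{1-\gamma}.$$
For a density of roughness exactly $\gamma$, the number of sparse landmarks needed to recover all such deformations exactly is as follows (Corollary 2.9).

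| Regime | Number of landmarks |
|---|---|
| $\sigma>\sigma_c$ | of order $\Lambda^{d/(\sigma-\sigma_c)}$ for large $\Lambda$ |
| $\sigma=\sigma_c$ | none for small $\Lambda$; no finite number suffices for large $\Lambda$ |
| $\sigma<\sigma_c$ | no finite number suffices |

Recovery is stable (Theorem 2.4) and survives discretization (Theorem 3.1). When $\gamma>1/2$, even $C^\infty$ deformations are generically missed (Theorem 2.8).

**Notations.** We write $|\cdot|$ for Euclidean and Frobenius norms and for Lebesgue measure, $\|\cdot\|_q$ for the $L^q(dx)$ norm, and $[\cdot]_\sigma$ for the $C^{0,\sigma}$ seminorm. The mean of $g$ over a set $B$ is $\langle g\rangle_B$, and $\mathcal M$ is the centered Hardy–Littlewood maximal operator. We abbreviate $B_t=B(0,t)$. The set of couplings is $\Pi(\mu,\nu)$, and $W_2$ is the quadratic Wasserstein distance. Positive constants $c,C$ may change from line to line.

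## 2. Recovery by the coupled OT model

We first recall the model and define the roughness condition. We then prove recovery and show that its range is sharp.

### 2.1. Background

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $\mu=f\,dx$ be a probability measure on $\Omega$ with $f\in L^\infty$. We clamp the whole boundary, so the deformation space is $\mathcal U=H^1_0(\Omega;\mathbb R^d)$. Put $T_u=\mathrm{Id}+u$ and
$$E(u)=\frac12\int_\Omega\big(|\operatorname{sym}\nabla u|^2+(\operatorname{div}u)^2\big),\qquad \Sigma(u)=\operatorname{sym}\nabla u+(\operatorname{div}u)I .$$
For $u,w\in\mathcal U$, expansion and Korn's identity give
$$E(u+w)=E(u)+\int\Sigma(u):\nabla w+E(w),\qquad E(w)\ge\tfrac14\|\nabla w\|_2^2. \tag{2.1}$$

Landmarks $x_1,\dots,x_m$ of radius $r$ observe $A_iu=\langle u\rangle_{B(x_i,r)\cap\Omega}$. Given a probability measure $\nu$ on $\Omega$ and annotated displacements $\Delta_i$, the model of [11] with quadratic losses minimizes
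$$\mathcal F(\pi,u)=(1-\alpha)\,\mathcal C(\pi)+\alpha\,\mathcal R(\pi,u)+\beta E(u)+\sum_{i=1}^m\omega_i|A_iu-\Delta_i|^2 \tag{2.2}$$
over $\Pi(\mu,\nu)\times\mathcal U$. Here $0<\alpha\le1$, $\beta>0$, $\omega_i>0$, and
$$\mathcal C(\pi)=\int|x-y|^2d\pi,\qquad \mathcal R(\pi,u)=\int|T_u(x)-y|^2d\pi .$$

A field $u^\star\in C^1(\mathbb R^d;\mathbb R^d)$ is *admissible* if it vanishes on $\partial\Omega$ and $T^\star=\mathrm{Id}+u^\star$ is a bi-Lipschitz diffeomorphism of $\mathbb R^d$. By degree theory, $T^\star(\Omega)=\Omega$. We write $u^\star\in\mathcal D(\sigma,\Lambda,L)$ if, in addition, $T^\star$ and its inverse are $L$-Lipschitz and $[\nabla u^\star]_\sigma\le\Lambda$. Since $\int_\Omega\nabla u^\star=0$ and $u^\star$ vanishes on $\partial\Omega$, such a field satisfies
$$\sup_\Omega|u^\star|\le C\Lambda. \tag{2.3}$$
The *exact data* are $\nu^\star=T^\star_\#\mu$ and $\Delta_i=A_iu^\star$. A field $u\in\mathcal U$ is *consistent* if $(T_u)_\#\mu=\nu^\star$ and $A_iu=A_iu^\star$ for all $i$.

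Fix $\theta\in(0,1/2]$. For $0<h\le\operatorname{diam}\Omega$, the landmarks form an *$h$-net* if $r=\theta h$, the balls $B(x_i,r)$ are disjoint subsets of $\Omega$, and every point of $\Omega$ is within distance $h$ of a landmark or of $\partial\Omega$. A maximal $h$-separated subset of $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge h\}$ gives an $h$-net with $m\le C_\Omega h^{-d}$. For $h=\operatorname{diam}\Omega$ it is empty.

Every $h$-net satisfies
$$h^{-2}\|w\|_2^2\le C\Big(\|\nabla w\|_2^2+h^{d-2}\sum_i|A_iw|^2\Big),\qquad w\in\mathcal U. \tag{2.4}$$
Indeed, extend $w$ by zero and apply Poincaré's inequality on the balls $B(x_i,h)$, which have bounded overlap. On the remaining strip $\{\operatorname{dist}(\cdot,\partial\Omega)\le h\}$, use Hardy's inequality.

### 2.2. Textured densities

**Definition 2.1.** Let $0<\gamma<1$. A function $f\in L^\infty(\Omega)$ is *$\gamma$-textured* if there is $\kappa\in(0,1/4]$ with the following property. For every ball $B(x,s)\subset\Omega$ with $s\le\kappa$ and every vector $z$ with $|z|\le\kappa s$, some 1-Lipschitz function $\varphi$ vanishing outside $B(x,s/4)$ satisfies
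$$\int\big(\varphi(y+z)-\varphi(y)\big)f(y)\,dy\ \ge\ \kappa\,|z|\,s^{d+\gamma}. \tag{2.5}$$

Informally, $f$ oscillates by at least $s^\gamma$ at each scale $s$, near each point and in each direction. Neither continuity nor a positive lower bound is required. The property persists if $\gamma$ is increased, or if $f$ is replaced by $c_0+c_1f$ with $c_1\ne0$. Section 4 gives examples.

**Proposition 2.2 (Rigidity).** *Let $f$ be $\gamma$-textured and put $\psi_\ell(a)=a^2(a+\ell)^{2\gamma-2}$. For all $v\in\mathcal U$ and $0<\ell\le1$,*
$$\int_\Omega\psi_\ell(|v|)\,dx\le C\Big(\|\nabla v\|_2^2+\ell^{-2}W_2^2\big((T_v)_\#\mu,\mu\big)\Big), \tag{2.6}$$
*where $C$ depends only on $\Omega,\|f\|_\infty,\gamma,\kappa$.*

*Proof.* **Step 1: reduction to a pointwise bound.** By the gluing lemma, there is $\pi\in\Pi(\mu,\mu)$ with $\mathcal R(\pi,v)=W_2^2((T_v)_\#\mu,\mu)$. Disintegrate $\pi=\mu(dx)\pi_x(dy)$ and set
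$$e(x)=f(x)\int|x+v(x)-y|\,\pi_x(dy),\qquad G=|\nabla v|+e/\ell .$$
Extend $v$, $e$ and $G$ by zero. By Jensen's inequality, $\|G\|_2^2$ is bounded by the right side of (2.6). Since $\mathcal M$ is bounded on $L^2$, it suffices to prove
$$a(a+\ell)^{\gamma-1}\le Cg,\qquad a=|v(x_0)|,\quad g=\mathcal MG(x_0), \tag{2.7}$$
at each Lebesgue point $x_0\in\Omega$ of $v$. We may assume $x_0=0$ and $a>0$. Put $z=v(0)$.

Poincaré's inequality, summed over dyadic radii, gives
$$\langle|v-z|\rangle_{B_t}\le Ctg\qquad(t>0). \tag{2.8}$$
For $t=2\operatorname{dist}(0,\partial\Omega)$, a fixed fraction of $B_t$ lies outside $\Omega$, where $v=0$. Hence
$$a\le Cg\operatorname{dist}(0,\partial\Omega). \tag{2.9}$$

Fix $K>\max(2/\kappa,\,32\cdot8^d)$. We will choose $N\ge10$ large and then $\tau>0$ small. Set
$$s=K(a+\ell),\qquad \rho=Ns^{1-\gamma}.$$
If $s>\kappa$, then (2.7) follows from (2.9). We therefore assume $s\le\kappa$ and seek a contradiction from $g\le\tau as^{\gamma-1}$. That inequality implies
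$$g\le\tau,\qquad sg\le\tau as^\gamma,\qquad \rho g\le\tau Na. \tag{2.10}$$
By (2.9), $B_{3\rho}\subset\Omega$ when $\tau N$ is small. Also $\rho\ge Ns$. The constants below do not depend on $N$ or $\tau$.

**Step 2: Lipschitz truncation.** For each $V\in W^{1,1}(\mathbb R^d;\mathbb R^d)$, there is a $\frac12$-Lipschitz map that differs from $V$ on a set of measure at most $C_d\|\nabla V\|_1$; see [1] and [10, Section 6.6.3]. Let $V$ be $v-z$ times a cutoff that equals 1 on $B_{2\rho}$, vanishes outside $B_{3\rho}$, and is $\rho^{-1}$-Lipschitz. By (2.8), $\|\nabla V\|_1\le Cg\rho^d$. Truncating and adding back $z$, we obtain a $\frac12$-Lipschitz map $\tilde v$ with
$$|\{\tilde v\ne v\}\cap B_{2\rho}|+\int_{B_{2\rho}}|\nabla\tilde v|\le Cg\rho^d. \tag{2.11}$$
Here we used that $\nabla\tilde v=\nabla v$ almost everywhere on $\{\tilde v=v\}$. For small $\tau$, the difference $\tilde v-v$ vanishes on at least half of $B_{2\rho}$. Poincaré's inequality and (2.8) then yield
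$$\langle|\tilde v-z|\rangle_{B_{2\rho}}\le C\rho g\le C\tau Na. \tag{2.12}$$
We will bound the linear functional
$$\mathcal I(\varphi)=\int_{B_{2\rho}}\big(\varphi(x+\tilde v(x))-\varphi(x)\big)f(x)\,dx$$
from both sides.

**Step 3: the lower bound from texture.** Choose disjoint balls $D_j=B(y_j,s)\subset B_{\rho/2}$ of total measure at least $c_d\rho^d$. By (2.12), if $\tau N$ is small, at least half of them satisfy $\langle|\tilde v-z|\rangle_{D_j}\le a/2$. Discard the others. For the remaining balls, $z_j=\langle\tilde v\rangle_{D_j}$ satisfies
$$a/2\le|z_j|\le\langle|\tilde v|\rangle_{D_j}\le2a\le 2s/K\le\kappa s .$$
Let $\varphi_j$ be given by Definition 2.1 for $D_j$ and $z_j$.

We have $|\tilde v(y_j)|\le s/8$. Otherwise $|\tilde v|\ge s/16$ on $B(y_j,s/8)$, which contradicts $\langle|\tilde v|\rangle_{D_j}\le2s/K$. Thus, for $x\notin D_j$,
$$|x+\tilde v(x)-y_j|\ge\tfrac12|x-y_j|-s/8>s/4 .$$
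So the integrand of $\mathcal I(\varphi_j)$ vanishes outside $D_j$, as does that of (2.5). It follows that
$$\mathcal I(\varphi_j)\ge\kappa|z_j|s^{d+\gamma}-\|f\|_\infty\int_{D_j}|\tilde v-z_j|\ge\tfrac\kappa2as^{d+\gamma}-Cs\int_{D_j}|\nabla\tilde v| .$$
Summing and using (2.10) and (2.11), we find $c_1=c_1(d,\kappa)>0$ such that
$$\sum_j\mathcal I(\varphi_j)\ge(c_1-C\tau)\,as^\gamma\rho^d. \tag{2.13}$$

**Step 4: the upper bound from conservation of mass.** Mass may enter $B_\rho$ from far away, and $g$ does not directly control it. We make the test function nonnegative so that this mass can be discarded. Let $0\le\chi\le1$ be $(2/\rho)$-Lipschitz, equal to 1 on $B_{\rho/2}$, and zero outside $B_\rho$. Since $|\varphi_j|\le s/4$, the function
$$\varphi=s\chi+\sum_j\varphi_j$$
satisfies $0\le\varphi\le2s$. It is 2-Lipschitz and vanishes outside $B_\rho$. By (2.12), $\langle|\tilde v|\rangle_{B_{2\rho}}\le2a$, so
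$$|\mathcal I(s\chi)|\le C(s/\rho)\,a\rho^d=CN^{-1}as^\gamma\rho^d. \tag{2.14}$$
Both marginals of $\pi$ equal $\mu$. Therefore
$$\int\varphi\,d\mu\ \ge\int_{\{x\in B_{2\rho}\}}\varphi(y)\,d\pi\ \ge\int_{B_{2\rho}}\varphi(x+v(x))f(x)\,dx-2\int_{B_{2\rho}}e .$$
The last integral is at most $C\ell g\rho^d$. By (2.11), replacing $v$ by $\tilde v$ costs at most $Csg\rho^d$. Since $\ell\le s$, (2.10) gives $\mathcal I(\varphi)\le C\tau as^\gamma\rho^d$.

Together with (2.13) and (2.14), this yields $c_1\le C\tau+C/N$. That is false for $N$ large and $\tau$ small, and (2.7) follows. ∎

If $T_v$ preserves $\mu$, letting $\ell\to0$ in Proposition 2.2 gives
$$\int|v|^{2\gamma}\le C\int|\nabla v|^2 .$$
For $\gamma<1/2$, the elastic cost of a small rearrangement thus exceeds any linear gain.

### 2.3. Theoretical properties

The gain in question is the cross term of (2.1). For $0<\sigma\le1$, we estimate it by Maz'ya's truncation method [14], in terms of
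$$Z(w)=\int_\Omega\big(\Lambda|w|^\sigma\big)^{2/(1+\sigma)}dx .$$

**Lemma 2.3.** *If $u^\star\in\mathcal D(\sigma,\Lambda,L)$, $w\in\mathcal U$ and $\tau>0$, then*
$$\Big|\int\Sigma(u^\star):\nabla w\Big|\le\tau\|\nabla w\|_2^2+C_\tau Z(w).$$

*Proof.* We treat the positive and negative parts of each component separately. It is then enough to bound $\int b\cdot\nabla w$ for a scalar $w\ge0$ and a vector field $b$ with $[b]_\sigma\le C\Lambda$.

Let $g\in W^{1,1}$ have compact support. Mollify $b$ at scale $t$ and integrate the smooth part by parts. This gives
$$\Big|\int b\cdot\nabla g\Big|\le C\Lambda\inf_{t>0}\big(t^\sigma\|\nabla g\|_1+t^{\sigma-1}\|g\|_1\big)\le C\Lambda\|g\|_1^\sigma\|\nabla g\|_1^{1-\sigma}.$$
For $k\in\mathbb Z$, put $g_k=\min\{(w-2^k)_+,2^k\}$ and $V_k=|\{w>2^k\}|$. The gradients $\nabla g_k$ are carried by disjoint sets and sum to $\nabla w$. Moreover, $\|g_k\|_1\le2^kV_k$ and $\|\nabla g_k\|_1\le V_k^{1/2}\|\nabla g_k\|_2$. By Young's inequality,
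$$\Big|\int b\cdot\nabla g_k\Big|\le C\Lambda2^{k\sigma}V_k^{\frac{1+\sigma}2}\|\nabla g_k\|_2^{1-\sigma}\le\tau\|\nabla g_k\|_2^2+C_\tau(\Lambda2^{k\sigma})^{\frac2{1+\sigma}}V_k .$$
Sum over $k$, using $\sum_k2^{kq}V_k\le C_q\int w^q$ for $q>0$. ∎

**Theorem 2.4 (Recovery).** *Let $f$ be $\gamma$-textured with $\gamma\le1/2$, and let $\sigma_c\le\sigma\le1$. There are $c,C>0$, depending only on $\Omega,\|f\|_\infty,\kappa,\gamma,\sigma,L,\theta$, with the following property. Suppose that $u^\star\in\mathcal D(\sigma,\Lambda,L)$ and that the landmarks form an $h$-net with*
$$\Lambda h^{\sigma-\sigma_c}\le c. \tag{2.15}$$

*(a) Every consistent $u\in\mathcal U$ satisfies*
$$E(u)\ge E(u^\star)+\tfrac18\|\nabla(u-u^\star)\|_{L^2(\Omega)}^2 .$$
*In particular, $u^\star$ is the unique consistent field of least elastic energy.*

*(b) Let $W_2(\nu,\nu^\star)\le\varepsilon$ and $\Delta_i=A_iu^\star+\eta_i$. Assume*
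$$0<\beta\le\tfrac12,\qquad1-\beta\le\alpha\le1,\qquad\omega_i\ge\beta h^{d-2},\qquad\omega_i|\eta_i|\le\beta\Lambda h^{d-1+\sigma}. \tag{2.16}$$
*Then every minimizer $(\pi,u)$ of (2.2) satisfies*
$$\|u-u^\star\|_{H^1(\Omega)}^2+\int|y-T^\star(x)|^2d\pi\le C\Big(\Lambda^2\beta^{\sigma(1-\gamma)}+\frac{\varepsilon^2}\beta\Big).$$

*Proof.* We work under the hypotheses of (b), with an arbitrary pair $(\pi,u)\in\Pi(\mu,\nu)\times\mathcal U$. Let $w=u-u^\star$ on $\Omega$, extended by zero, and define
$$Q=\|\nabla w\|_2^2+\frac1\beta\mathcal R(\pi,u)+\frac1\beta\sum_i\omega_i|A_iw|^2,$$
$$\mathcal F^\star=(1-\alpha)\int|u^\star|^2d\mu+\beta E(u^\star)+\sum_i\omega_i|\eta_i|^2 .$$
Both assertions will follow from the growth inequality
$$\frac{\mathcal F(\pi,u)-\mathcal F^\star}\beta\ \ge\ \frac Q8-C\Big(\Lambda^2\beta^{\sigma(1-\gamma)}+\frac{\varepsilon^2}\beta\Big). \tag{2.17}$$

**Step 1: applying rigidity.** Set $S=(T^\star)^{-1}\circ(T^\star+w)$ and $v=S-\mathrm{Id}$. Then $v$ belongs to $H^1(\mathbb R^d;\mathbb R^d)$ and vanishes outside $\Omega$, so $v\in\mathcal U$. We have
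$$L^{-1}|w|\le|v|\le L|w|,\qquad\nabla v=\nabla T^\star(S)^{-1}\big(\nabla w+\nabla T^\star-\nabla T^\star(S)\big).$$
Hence $|\nabla v|\le C|\nabla w|+C\min\{1,\Lambda|w|^\sigma\}$, and so
$$\|\nabla v\|_2^2\le C\|\nabla w\|_2^2+CZ(w).$$
The triangle inequality gives
$$W_2(S_\#\mu,\mu)\le L\,W_2((T_u)_\#\mu,\nu^\star)\le L\big(\mathcal R(\pi,u)^{1/2}+\varepsilon\big).$$
By (2.4) and (2.16), $h^{-2}\|w\|_2^2\le CQ$. Since $\psi_\ell(|w|)\le C\psi_\ell(|v|)$, Proposition 2.2 with $\ell=\sqrt\beta$ now yields
$$\int_\Omega\big(\psi_\ell(|w|)+h^{-2}|w|^2\big)\le C_1\big(Q+\varepsilon^2/\beta+Z(w)\big). \tag{2.18}$$

**Step 2: absorbing $Z(w)$.** Put $q=2\sigma/(1+\sigma)$. The condition $\sigma\ge\sigma_c$ is equivalent to $q\ge2\gamma$.

For $a\ge\ell$, we have $\psi_\ell(a)\ge a^{2\gamma}/4$. Distinguishing whether $a$ is smaller or larger than $h^{1/(1-\gamma)}$, we find
$$\Lambda^{\frac2{1+\sigma}}a^q\le\Lambda^{\frac2{1+\sigma}}h^{\frac{q-2\gamma}{1-\gamma}}\Big(a^{2\gamma}+\frac{a^2}{h^2}\Big)\le4\big(\Lambda h^{\sigma-\sigma_c}\big)^{\frac2{1+\sigma}}\Big(\psi_\ell(a)+\frac{a^2}{h^2}\Big).$$
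For $a\le\ell$, we have $\psi_\ell(a)\ge a^2\ell^{2\gamma-2}/4$. For any $t>0$, Young's inequality then gives
$$\Lambda^{\frac2{1+\sigma}}a^q=\big(a^2\ell^{2\gamma-2}\big)^{\frac\sigma{1+\sigma}}\big(\Lambda^2\beta^{\sigma(1-\gamma)}\big)^{\frac1{1+\sigma}}\le t\,\psi_\ell(a)+C_t\Lambda^2\beta^{\sigma(1-\gamma)}.$$

Given $\tau'\in(0,1]$, take $t=\tau'/(2C_1)$ and require $4c^{2/(1+\sigma)}\le t$ in (2.15). Integrate the two bounds with $a=|w|$, use (2.18), and absorb the finite quantity $Z(w)/2$. We obtain
$$Z(w)\le\tau'\big(Q+\varepsilon^2/\beta\big)+C_{\tau'}\Lambda^2\beta^{\sigma(1-\gamma)}. \tag{2.19}$$

**Step 3: expanding the objective.** By (2.1) and $\alpha\ge1/2$,
$$\frac{\mathcal F-\mathcal F^\star}\beta\ge\frac Q4+\int\Sigma(u^\star):\nabla w-\frac2\beta\sum_i\omega_i\eta_i\cdot A_iw+\frac{1-\alpha}\beta\Big(\mathcal C(\pi)-\int|u^\star|^2d\mu\Big).$$
The landmark balls are disjoint, so (2.16) bounds the landmark term in absolute value by $C\Lambda h^{\sigma-1}\|w\|_1$.

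For the last term, use $|y-x|^2-|u^\star(x)|^2\ge2u^\star(x)\cdot(y-T^\star(x))$ together with (2.3) and $1-\alpha\le\beta$. They show that this term is at least $-C\Lambda(\|w\|_1+\mathcal R^{1/2})$.

Now $1\le Ch^{\sigma-1}$, and for every $\tau>0$, the inequalities of Hölder and Young give
$$\Lambda h^{\sigma-1}\|w\|_1\le Z(w)^{\frac{1+\sigma}2}\big(h^{-2}\|w\|_2^2\big)^{\frac{1-\sigma}2}\le\tau Q+C_\tau Z(w),$$
$$\Lambda\mathcal R^{1/2}\le\tau Q+C_\tau\Lambda^2\beta .$$
Combining these estimates with Lemma 2.3, we get
$$\frac{\mathcal F-\mathcal F^\star}\beta\ge\Big(\frac14-C\tau\Big)Q-C_\tau Z(w)-C_\tau\Lambda^2\beta .$$
Choose $\tau$ with $C\tau\le1/16$, and then $\tau'$ with $C_\tau\tau'\le1/16$. This fixes $c$, independently of $\beta$. Inequality (2.19) now proves (2.17).

**Step 4: conclusion.** For (a), take exact data, $\alpha=1$, $\omega_i=\beta h^{d-2}$, and $\pi=(\mathrm{Id},T_u)_\#\mu$. The left side of (2.17) equals $E(u)-E(u^\star)$, and we let $\beta\to0$.

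For (b), choose $\pi^\circ\in\Pi(\mu,\nu)$ with $\mathcal R(\pi^\circ,u^\star)\le\varepsilon^2$. Then $\mathcal C(\pi^\circ)^{1/2}\le\|u^\star\|_{L^2(\mu)}+\varepsilon$. By (2.3),
$$\inf\mathcal F\le\mathcal F(\pi^\circ,u^\star)\le\mathcal F^\star+\varepsilon^2+C\beta\Lambda\varepsilon\le\mathcal F^\star+C(\varepsilon^2+\Lambda^2\beta^2).$$
So (2.17) gives the stated bound for $Q$ at every minimizer. Finally, $\|w\|_{H^1}^2\le CQ$ and $\int|y-T^\star(x)|^2d\pi\le2\mathcal R+C\|w\|_2^2\le CQ$. ∎

Theorem 2.4 shows that the coupling achieves something neither ingredient can achieve alone. Elastic interpolation of the landmarks produces a finite-dimensional family of fields, and quadratic OT produces only gradients. The coupled model recovers the whole class $\mathcal D(\sigma,\Lambda,L)$ from one finite set of landmark positions.

With $\lambda=\sigma(1-\gamma)$ and $\beta=\varepsilon^{2/(1+\lambda)}$, the $H^1$ error is $O(\varepsilon^{\lambda/(1+\lambda)})$. This covers, for example, an empirical target $\nu$. With $\omega_i=\beta h^{d-2}$, annotation errors as large as $\Lambda h^{1+\sigma}$ are allowed, and they leave no bias in the limit.

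### 2.4. Sharpness

In this subsection, $f$ is positive and of class $C^{0,\gamma}$ on $\overline\Omega$, where $0<\gamma<1$. No texture is assumed, and the data are exact. We call an admissible field $u^\star$ *dominated* if some consistent $\tilde u$ has both smaller energy and smaller transport cost:
$$E(\tilde u)<E(u^\star),\qquad\int|\tilde u|^2d\mu<\int|u^\star|^2d\mu .$$
No tuning of the model recovers such a field.

**Lemma 2.5.** *If $u^\star$ is dominated, there is $c>0$ such that, for all $\alpha,\beta,\omega_i$, every minimizer of (2.2) satisfies*
$$\|u-u^\star\|_{L^2(\Omega)}^2+\int|y-T^\star(x)|^2d\pi\ge c .$$

*Proof.* Comparison with $((\mathrm{Id},T_{\tilde u})_\#\mu,\tilde u)$ shows that $E(u)\le E(\tilde u)$ or $\mathcal C(\pi)\le\int|\tilde u|^2d\mu$. In the first case, $u$ lies in a fixed compact subset of $L^2$ that does not contain $u^\star$. In the second,
$$\Big(\int|y-T^\star(x)|^2d\pi\Big)^{1/2}\ge\|u^\star\|_{L^2(\mu)}-\|\tilde u\|_{L^2(\mu)}>0 .\qquad∎$$

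Our competitors come from small $\mu$-preserving vortices. Let $J$ be the matrix with $Je_1=e_2$, $Je_2=-e_1$ and $Je_k=0$ for $k>2$. Fix a nonzero $\vartheta\in C_c^\infty((0,1/2))$ with $\vartheta\ge0$. The field $\xi(x)=\vartheta(|x|)Jx$ is divergence-free. Fix also a ball $O$ with $\overline O\subset\Omega$, and let $O'$ be the concentric ball of half the radius.

**Lemma 2.6.** *Let $x_0\in O'$, let $s$ be sufficiently small, and put $\xi_s=\xi((\cdot-x_0)/s)$. There are $\mu$-preserving $C^1$ diffeomorphisms $S_t$, equal to the identity outside $B(x_0,s)$, and a continuous field $\zeta$ supported in that ball, such that $\|\zeta-\xi_s\|_\infty\le Cs^\gamma$ and, for $0<|t|\le s$,*
$$\Big\|\frac{S_t-\mathrm{Id}}t-\zeta\Big\|_\infty+\|\nabla S_t-I\|_\infty\le C\Big(|t|^\gamma+\frac{|t|}s\Big). \tag{2.20}$$
*The constants and the bound on $s$ do not depend on $x_0$.*

*Proof.* By the theorem of Dacorogna and Moser [8], a positive $C^{0,\gamma}$ function of mean one on a closed ball is the Jacobian of a $C^{1,\gamma}$ diffeomorphism of that ball. Apply this to $f/\langle f\rangle_O$ and compose with an affine map. We obtain a $C^{1,\gamma}$ diffeomorphism $\Phi$ of $O$ onto its image with
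$$\Phi(x_0)=x_0,\qquad\nabla\Phi(x_0)=I,\qquad\det\nabla\Phi=f/f(x_0),\qquad[\nabla\Phi]_\gamma\le C .$$
On $B(x_0,s)$ we have $|\nabla\Phi-I|\le Cs^\gamma$ and $|\Phi-\mathrm{Id}|\le Cs^{1+\gamma}$. For small $s$, the image of this ball therefore contains $\overline B(x_0,s/2)$.

Let $\Psi_t$ be the volume-preserving flow of $\xi_s$. On $B(x_0,s)$, set
$$S_t=\Phi^{-1}\circ\Psi_t\circ\Phi,\qquad\zeta=(\nabla\Phi)^{-1}\,\xi_s\circ\Phi .$$
Then $S_t$ preserves $\mu$ and is the identity near the boundary of the ball, and $\|\zeta-\xi_s\|_\infty\le Cs^\gamma$.

We have $\partial_tS_t=\zeta\circ S_t$, so $|S_t-\mathrm{Id}|\le C|t|$. The first term of (2.20) is then bounded using
$$|\zeta(x)-\zeta(x')|\le C\big(|x-x'|^\gamma+|x-x'|/s\big).$$
For the second, use $\nabla S_t=\nabla\Phi(S_t)^{-1}\nabla\Psi_t(\Phi)\nabla\Phi$ and $|\nabla\Psi_t-I|\le C|t|/s$. ∎

If $B(x_0,s)$ misses the landmark balls, every field $T^\star\circ S_t-\mathrm{Id}$ is consistent. The data therefore do not determine $u^\star$ within $\mathcal U$, even when Theorem 2.4 applies. It is the energy that selects it.

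**Theorem 2.7 (Gaps between landmarks).** *There are $s_0,C>0$ with the following property. If $x_0\in O'$, $s\le s_0$, and $B(x_0,s)$ misses all landmark balls, then some $u^\star\in C_c^\infty(B(x_0,s);\mathbb R^d)$ is dominated and belongs to $\mathcal D(\sigma,Cs^{\sigma_c-\sigma},2)$ for every $\sigma\in(0,1]$.*

*Proof.* Let $\tau\in(0,1)$ be a small constant, and set
$$b=(s/\tau)^{1/(1-\gamma)},\qquad u^\star=b\,\xi_s,\qquad t=-\tau b .$$
Then $b^\gamma=\tau b/s$, and $b/s=\tau^{-1/(1-\gamma)}s^{\sigma_c}\to0$ as $s\to0$. For small $s$, we have $\|\nabla u^\star\|_\infty\le1/2$ and
$$[\nabla u^\star]_\sigma\le Cbs^{-1-\sigma}=C_\tau s^{\sigma_c-\sigma}.$$

The field $\tilde u=T^\star\circ S_t-\mathrm{Id}$ is consistent, and
$$w:=\tilde u-u^\star=(S_t-\mathrm{Id})+(u^\star\circ S_t-u^\star)$$
is supported in $B(x_0,s)$. As $s\to0$ with $\tau$ fixed, Lemma 2.6 gives
$$\|w+\tau u^\star\|_\infty=o(b),\qquad\|\nabla w\|_\infty\le C\Big(|t|^\gamma+\frac{|t|}s+\frac{|t|b}{s^2}\Big)\le C\tau\frac bs,$$
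with $C$ independent of $\tau$.

We have $E(u^\star)=c_\xi b^2s^{d-2}$ for some $c_\xi>0$, and $|\operatorname{div}\Sigma(u^\star)|\le Cb/s^2$. Integrating by parts in (2.1),
$$E(\tilde u)-E(u^\star)=-2\tau E(u^\star)-\int\operatorname{div}\Sigma(u^\star)\cdot(w+\tau u^\star)+E(w)\le\big(-2c_\xi\tau+C\tau^2+o(1)\big)b^2s^{d-2}.$$
This is negative if $\tau$, and then $s$, is small. Finally, $\tilde u=(1-\tau)u^\star+o(b)$ on $B(x_0,s)$, and $\int|u^\star|^2d\mu\ge cb^2s^d$. Hence the transport cost decreases as well. ∎

Above the exponent $1/2$, failure is typical. Let $\mathcal X$ be the Fréchet space of smooth fields on $\mathbb R^d$ that vanish on $\partial\Omega$ and are bounded together with all their derivatives. Its admissible elements form a nonempty open subset.

**Theorem 2.8 (Generic failure).** *If $\gamma>1/2$, there is a dense $G_\delta$ set $\mathcal G\subset\mathcal X$ with the following property. Every admissible $u^\star\in\mathcal G$ is dominated, for every finite family of landmarks whose closed balls do not cover $\Omega$.*

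*Proof.* Fix a ball $O$ with $\overline O\subset\Omega$. Inside $O'$, take two small balls $B(y_1,s)$ and $B(y_2,s)$ with disjoint closures. Let $S^j_t$ and $\zeta_j$ be given by Lemma 2.6 for these balls. For $u\in\mathcal X$, define a $2\times2$ matrix $M(u)$ by
$$M_{1j}(u)=-\int\operatorname{div}\Sigma(u)\cdot(I+\nabla u)\zeta_j\,dx,\qquad M_{2j}(u)=2\int u\cdot(I+\nabla u)\zeta_j\,d\mu .$$

For $t=(t_1,t_2)$, put $u_t=T_u\circ S^1_{t_1}\circ S^2_{t_2}-\mathrm{Id}$. By (2.20), uniformly in space,
$$u_t-u=\sum_jt_j(I+\nabla u)\zeta_j+o(|t|),\qquad\nabla(u_t-u)=O(|t|^\gamma).$$
Since $\gamma>1/2$, we have $E(u_t-u)=O(|t|^{2\gamma})=o(|t|)$. Therefore
$$\Big(E(u_t)-E(u),\ \int(|u_t|^2-|u|^2)\,d\mu\Big)^{\!\top}=M(u)\,t+o(|t|).$$
If $\det M(u)\ne0$, a small positive multiple of $-M(u)^{-1}(1,1)^\top$ makes both entries negative. An admissible $u$ with $\det M(u)\neq 0$ is thus dominated whenever the landmark balls miss $O$.

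The function $\det M$ is a continuous polynomial on $\mathcal X$. We check that it is not identically zero. Choose $u\in\mathcal X$ equal to $\xi((\cdot-y_1)/s)$ on the first ball and to $J(\cdot-y_2)$ on the second. For small fixed $s$, the estimate on $\zeta_j$ in Lemma 2.6 gives
$$-\int\operatorname{div}\Sigma(u)\cdot\zeta_1\ge(c-Cs^\gamma)s^{d-2}>0,\qquad\int u\cdot\zeta_2\,d\mu\ge(c-Cs^\gamma)s^{d+1}>0 .$$
For small $\lambda>0$, the matrix $M(\lambda u)$ thus has positive diagonal entries. Also $M_{12}(\lambda u)=0$, so $\det M(\lambda u)>0$.

Restricting $\det M$ to lines through this point shows that the open set $\{\det M\ne0\}$ is dense. Let $\mathcal G$ be the intersection of these sets over a countable base of balls $O$. It is dense by Baire's theorem, and each family of landmarks in the statement misses one of these balls. ∎

In Theorem 2.8, the landmarks and the parameters may even be chosen with knowledge of $u^\star$.

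We now count landmarks. Call them *sparse* if $mr^d\le c_0$, where $c_0=2^{-d-2}|O'|/|B_1|$ for a fixed ball $O'$ as above. Let $m(\sigma,\Lambda)$ be the least size of a sparse family for which every $u^\star\in\mathcal D(\sigma,\Lambda,2)$ is the unique consistent field of least energy. Set $m(\sigma,\Lambda)=\infty$ if there is no such family.

**Corollary 2.9.** *Let $f\in C^{0,\gamma}(\overline\Omega)$ be positive and $\gamma$-textured, and let $0<\sigma\le1$.*

1. *If $\sigma>\sigma_c$, then $c\Lambda^{d/(\sigma-\sigma_c)}\le m(\sigma,\Lambda)\le C\Lambda^{d/(\sigma-\sigma_c)}$ for large $\Lambda$.*
2. *If $\sigma=\sigma_c$, then $m(\sigma,\Lambda)=0$ for small $\Lambda$, and $m(\sigma,\Lambda)=\infty$ for large $\Lambda$.*
3. *If $\sigma<\sigma_c$, then $m(\sigma,\Lambda)=\infty$ for all $\Lambda>0$.*

*The upper bounds use only texture. The lower bounds use only positivity and Hölder continuity.*

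*Proof.* The $h$-nets constructed in Section 2.1 satisfy $mr^d\le C_\Omega\theta^d$, so they are sparse for small $\theta$. The upper bounds follow from Theorem 2.4(a).

Conversely, take $m$ sparse landmarks and $s\le\min\{s_0,(c_0/(m+1))^{1/d}\}$. The balls $B(x_i,r+s)$ cover at most half of $O'$. Theorem 2.7 therefore gives a dominated field in $\mathcal D(\sigma,Cs^{\sigma_c-\sigma},2)$. Take $s$ maximal in case 1, arbitrary in case 2, and small in case 3. ∎

By Lemma 2.5, the lower bounds also apply to recovery by (2.2) under any tuning.

## 3. Computation

Recovery also holds for the finite-element discretization of [11]. Suppose that $\overline\Omega$ is a union of cubes of a Cartesian mesh of size $\delta$. Let $\mathcal U_\delta\subset\mathcal U$ consist of the continuous piecewise $\mathbb Q_1$ fields. Let $p$ send each cube to one of its interior points, and put $\mu_\delta=p_\#\mu$. The discrete problem minimizes (2.2) over $\Pi(\mu_\delta,\nu)\times\mathcal U_\delta$, where $\nu$ may be atomic.

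**Theorem 3.1.** *Assume the hypotheses of Theorem 2.4(b), with $\omega_i=\beta h^{d-2}$. There are $c,C>0$, now depending also on $\Lambda$ and $h$, such that for $\delta^2\le c\beta$ every discrete minimizer $(\pi_\delta,u)$ satisfies*
$$\|u-u^\star\|_{H^1(\Omega)}^2\le C\Big(\beta^{\sigma(1-\gamma)}+\frac{\varepsilon^2+\delta^2}\beta\Big).$$

*Proof.* We may assume $\varepsilon\le\operatorname{diam}\Omega$. Lift $\pi_\delta$ to a plan $\pi\in\Pi(\mu,\nu)$ with $(p\times\mathrm{Id})_\#\pi=\pi_\delta$, and define $w$ and $Q$ as in the proof of Theorem 2.4. On each cube $K$ we have $\sup_K|\nabla u|^2\le C\delta^{-d}\int_K|\nabla u|^2$. Hence
$$\|T_u\circ p-T_u\|_{L^2(\mu)}^2\le C\delta^2(1+\|\nabla w\|_2^2).$$
It follows that
$$\mathcal R(\pi_\delta,u)\ge\tfrac{15}{16}\mathcal R(\pi,u)-C\delta^2(1+\|\nabla w\|_2^2).$$
Also $|\mathcal C(\pi_\delta)-\mathcal C(\pi)|\le C\delta$. For $\delta^2\le c\beta$, we conclude that
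$$\mathcal F(\pi_\delta,u)\ge\mathcal F(\pi,u)-\beta Q/16-C\delta^2-C\beta\delta. \tag{3.1}$$

For comparison, use the plan $(p\times\mathrm{Id})_\#\pi^\circ$ and the nodal interpolant $u_I$ of $u^\star$. The interpolation errors on $\Omega$ satisfy $|u_I-u^\star|\le C\delta^{1+\sigma}$ and $|\nabla(u_I-u^\star)|\le C\delta^\sigma$. By (2.1) and Lemma 2.3, $E(u_I)\le E(u^\star)+C\delta^{2\sigma}$. The landmark term changes by at most $C\beta\delta^{1+\sigma}$. The transport terms of this pair satisfy
$$\mathcal R\le C(\varepsilon^2+\delta^2),\qquad\mathcal C\le\int|u^\star|^2d\mu+C(\varepsilon+\delta).$$
By minimality,
$$\mathcal F(\pi_\delta,u)\le\mathcal F^\star+C(\varepsilon^2+\delta^2)+C\beta(\varepsilon+\delta+\delta^{2\sigma}).$$
Combine this with (3.1) and (2.17), and use $\delta^{2\sigma}\le\beta^\sigma$ and $\varepsilon+\delta\le\beta+(\varepsilon^2+\delta^2)/\beta$. ∎

Thus the discrete minimizers converge to the true deformation when $\beta\to0$ and $\varepsilon^2+\delta^2=o(\beta)$. No landmarks have to be added as the mesh is refined.

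## 4. Examples

Let $X$ be the fractional Brownian field of Hurst index $H\in(0,1)$. This is the centered Gaussian field on $\mathbb R^d$ with $X(0)=0$ and $\mathbb E|X(x)-X(y)|^2=|x-y|^{2H}$. Almost surely, it is locally Hölder of every order below $H$.

**Proposition 4.1.** *(a) For $0<\gamma<1$, the Weierstrass function*
$$V_\gamma(x)=\sum_{j\ge0}\sum_{k=1}^d2^{-j\gamma}\cos(2^jx_k)$$
*is $\gamma$-textured.*

*(b) Let $f_0\in L^\infty(\Omega)$ be deterministic. Almost surely, $f_0+X$ and $e^X$ are $\gamma$-textured for every $\gamma\in(H,1)$.*

The proof is in Appendix A. Since $V_\gamma\in C^{0,\gamma}$, adding a large constant and normalizing gives a density to which all of Corollary 2.9 applies. Part (b) shows that an arbitrarily small random perturbation makes any bounded density textured. It also gives the following phase transition.

**Corollary 4.2.** *Let $f=e^X/\int_\Omega e^X$. The following statements hold almost surely.*

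1. *If $H<1/2$, every admissible field with Lipschitz gradient is recovered from finitely many landmarks, in both senses of Theorem 2.4. Moreover,*
$$m(1,\Lambda)=\Lambda^{\frac{d(1-H)}{1-2H}+o(1)}\qquad(\Lambda\to\infty).$$
2. *If $H>1/2$, a generic admissible field in $\mathcal X$ is recovered from no sparse family of landmarks, under any tuning of (2.2).*

*Proof.* For the first statement, apply Theorem 2.4 with $H<\gamma<1/2$. Then let $\gamma\downarrow H$ in the upper bound of Corollary 2.9 and $\gamma\uparrow H$ in its lower bound. For the second, apply Theorem 2.8 and Lemma 2.5 with $1/2<\gamma<H$. ∎

## 5. Conclusions

Coupled OT recovers a smooth deformation from finitely many landmarks when the source density is textured of order below $1/2$. It generically fails when the density is positive and Hölder of order above $1/2$. In the first regime, we obtained the optimal order of the number of landmarks, and error bounds under regularization, noise, and discretization.

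The results concern global minimizers with the whole boundary clamped, and the recovery bounds require $1-\alpha\le\beta$. We have not shown that the alternating iteration of [11] reaches a global minimizer. Free boundaries and higher-order energies are also left open.

## Appendix A. Proof of Proposition 4.1

*(a)* Fix a ball $B(x_0,s)$ with $s\le1$, and a vector $z$ with $|z|\le s/(2K)$, where $K$ is a large constant. Choose $\lambda=2^{j_0}\in[K/s,2K/s)$ and an index $k_0$ with $|z_{k_0}|\ge|z|/\sqrt d$. For a fixed nonzero $\chi\in C_c^\infty(B_{1/4})$ with $\chi\ge0$, set
$$\varphi(x)=\lambda^{-1}\chi\Big(\frac{x-x_0}s\Big)\sin\big(\lambda(x_{k_0}-z_{k_0}/2)\big).$$
This function is $C$-Lipschitz, and
$$\int(\varphi(\cdot+z)-\varphi)V_\gamma=\sum_{j,k}2^{1-j\gamma}\sin(2^{j-1}z_k)\int\varphi(x)\sin\big(2^j(x_k-z_k/2)\big)\,dx .$$

Expand each product of sines into two cosines, with frequencies $2^je_k\pm\lambda e_{k_0}$. Exactly one of these frequencies vanishes. Since $\lambda|z|\le1$, it contributes at least $c|z|\lambda^{-\gamma}s^d$ in absolute value. Every other frequency has modulus at least $\max(\lambda,2^j)/2$. After one integration by parts, their total contribution is at most
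$$C\,\frac{|z|s^d}{s\lambda}\sum_{j\ge0}\frac{2^{j(1-\gamma)}}{\max(\lambda,2^j)}\le\frac CK\,|z|\lambda^{-\gamma}s^d .$$
For large $K$, the first contribution dominates. A fixed multiple of $\varphi$ or of $-\varphi$ then satisfies (2.5) for a small $\kappa$.

*(b)* By monotonicity in $\gamma$, it suffices to fix a rational $\gamma\in(H,1)$. Put $F=f_0+X$, with $f_0$ extended by zero. Choose an integer $n$ with $n(\gamma-H)>4d$, and linearly independent 1-Lipschitz functions $\phi_1,\dots,\phi_n\in C_c^\infty(B_{1/4})$. For $t\in[0,1/4]$ and a unit vector $e$, let
$$D_{t,e}\phi=\int_0^1e\cdot\nabla\phi(\cdot+\tau te)\,d\tau .$$
For $t>0$ this equals $(\phi(\cdot+te)-\phi)/t$. The operator $D_{t,e}$ is injective on $C_c^\infty$, and its values have integral zero. Define $Y=(Y_1,\dots,Y_n)$ by
$$Y_k(x,s,t,e)=\int D_{t,e}\phi_k(y)\,F(x+sy)\,dy .$$

For $\phi\in C_c^\infty$ with integral zero, the spectral representation of $X$ gives
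$$\operatorname{Var}\int\phi(y)X(x+sy)\,dy=c_Hs^{2H}\int|\hat\phi(\omega)|^2|\omega|^{-d-2H}d\omega .$$
So $Y$ is Gaussian with covariance $s^{2H}\Gamma(t,e)$, where $\Gamma$ is continuous and positive definite on a compact parameter set. Whatever its mean,
$$\mathbb P(|Y|\le2s^\gamma)\le Cs^{n(\gamma-H)} .$$

For $s=2^{-j}$, take an $s^2$-dense set of at most $Cs^{-4d}$ triples $(x,t,e)$ in $\overline\Omega\times[0,1/4]\times\mathbb S^{d-1}$. By the Borel–Cantelli lemma, almost surely $|Y|>2s^\gamma$ on these sets for all large $j$. Since $F$ is locally bounded, differentiating the test functions shows that $Y$ is $(C/s)$-Lipschitz in $(x,t,e)$, with a finite random constant. Hence
$$|Y|\ge2s^\gamma-Cs\ge s^\gamma$$
for all $(x,t,e)$ and all small dyadic $s$.

For $z=ste$ and a suitable index $k$ and sign, the function $\varphi=\pm s\phi_k((\cdot-x)/s)$ therefore satisfies
$$\int(\varphi(\cdot+z)-\varphi)F=|z|s^d|Y_k|\ge n^{-1/2}|z|s^{d+\gamma}.$$
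Rounding a general radius down to a dyadic one proves that $F$ is $\gamma$-textured.

Finally, take $f_0=0$ and $H<\gamma<\min(1,2H)$. Choose $H'<H$ with $2H'>\gamma$. Uniformly for $y\in B(x,s)\subset\Omega$,
$$e^{X(y)}=e^{X(x)}\big(1+X(y)-X(x)\big)+O(s^{2H'}).$$
Constants do not contribute to (2.5), and the remainder contributes $O(|z|s^{d+2H'})=o(|z|s^{d+\gamma})$. Thus $e^X$ is $\gamma$-textured, and larger exponents follow by monotonicity. ∎
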